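# The price of smoothing a saddle-point problem: bounded-Lipschitz operators, Hölder operators and general moduli

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a convex-concave function on $\mathbb R^d\times\mathbb R^d$ can be approximated by a convex-concave function with $\Lambda$-Lipschitz gradient. The motivating class consists of functions whose operator is bounded-Lipschitz with constants $L$ and $D$. For convex functions in this class the error is $O(D^2/\Lambda)$ in every dimension. For convex-concave functions we prove that the worst-case error on a ball of radius $R$ has order
$$\frac{D^2}{\Lambda}\min\Big\{\sqrt d+\frac{dL}{\Lambda},\ 1+\frac{L^2R^2}{D^2}\Big\}.$$
The better of Gaussian averaging and the Moreau envelope is therefore optimal, even among constructions that know the whole function. One theorem covers all moduli of continuity. For Hölder exponent $0<\nu<1$, the price of the second player is a factor $d^{(1+\nu)/2}$. In the bounded-Lipschitz class, the dependence on the dimension disappears once convexity and concavity may be violated by order $L^2/\Lambda$, and this order is sharp.

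**Keywords:** saddle-point problems, smoothing, bounded-Lipschitz operators, Moreau envelope, lower bounds.

## 1. Introduction

We consider the problem
$$\min_{x\in\mathbb R^d}\max_{y\in\mathbb R^d} f(x,y),\tag{1}$$
where $f$ is convex in $x$ and concave in $y$. With $z=(x,y)$, it is the variational inequality for the operator $F=(\nabla_xf,-\nabla_yf)$. Beznosikov, Gasnikov, Zainullina, Maslovsky and Pasechnyuk [1] analyze most of their extragradient methods under the *bounded-Lipschitz* condition
$$\|F(z)-F(z')\|^2\le L^2\|z-z'\|^2+D^2.\tag{2}$$
With exact evaluations and a set of radius $R$, the gap falls below $\varepsilon$ after $O(LR^2/\varepsilon+D^2R^2/\varepsilon^2)$ iterations [1, 2].

Call a function *$\Lambda$-smooth* if its gradient is $\Lambda$-Lipschitz. In three special cases, a function satisfying (2) is close to a smooth function of the same type.

**Smooth problems.** If $D=0$, then $f$ itself is $L$-smooth.

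**Bounded operators.** If $L=0$, a Moreau envelope gives a convex-concave $\Lambda$-smooth function within $D^2/(2\Lambda)$ of $f$.

**Minimization.** If there is no variable $y$ and $\Lambda\ge2L$, some convex $\Lambda$-smooth function lies within $2D^2/\Lambda$ of $f$ (see Appendix A.2).

In each case, accuracy $\varepsilon$ is reached with $\Lambda=O(L+D^2/\varepsilon)$. Substituting this value into the smooth bound $\Lambda R^2/\varepsilon$ gives exactly the iteration count above. This suggests a question: *can every saddle-point problem satisfying (2) be replaced by a smooth one at the same price?* We show that it cannot, and we find the true price.

### 1.1. Two ways to smooth

Two classical operations preserve convexity in $x$ and concavity in $y$. The first is Gaussian averaging,
$$g(z)=\mathbb E f(z+\sigma\xi),\qquad \xi\sim\mathcal N(0,I_{2d}).\tag{3}$$
The second is the Moreau saddle envelope,
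$$g(x,y)=\min_{x'}\max_{y'}\Big\{f(x',y')+\frac\Lambda2\|x'-x\|^2-\frac\Lambda2\|y'-y\|^2\Big\}.\tag{4}$$
The function (4) is differentiable, and its operator is the Yosida approximation of $F$. That operator is monotone and $\Lambda$-Lipschitz, so (4) is convex-concave and $\Lambda$-smooth [3, 4].

The error of (3) grows with the dimension. The error of (4) grows with the size of the gradient, and hence with the radius of the set. In minimization both defects can be avoided at once.

### 1.2. From minimization to saddle points

- **Smoothing in minimization.** Reductions to smooth problems were developed in [5, 6], and randomized smoothing in [7]. The regularization of Lasry and Lions [8] gives dimension-free errors. Devolder, Glineur and Nesterov [9] treat Hölder gradients as an inexact oracle for a smooth problem.

- **Saddle functions.** The envelope (4) is studied in [3, 4]. Bian and Chen [10] use convolution to smooth convex-concave functions. These works give constructions, but not their optimality.

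- **Lower bounds for smoothing.** Kornowski and Shamir [11] show that the factor $\sqrt d$ of randomized smoothing is essentially unavoidable for nonconvex Lipschitz functions when the smoother makes polynomially many local queries. In their setting a dimension-free approximation exists but is hard to compute. Samakhoana and Grimmer [12] study optimal smoothing of the maximum function, where a logarithmic loss comes from the non-Euclidean norm. Our norm is Euclidean, and our obstruction concerns existence.

- **Tools.** Martingales that move in one variable at a time are the standard test for separate convexity [13]. The idea closest to our construction is due to Kalton, Konyagin and Veselý [14], who use dyadic martingales to find quadratic forms that are not differences of continuous convex functions. Our alternating tree is the usual kind of example behind the failure of the UMD property. To place it in dimension $d$, we use the restricted isometry property for trees [15, 16] and a support-size argument of the type familiar from the Lasso.

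### 1.3. Our contribution

- **A unified sharp bound.** Theorem 1 determines the smoothing error for every modulus of continuity of $F$, every dimension and every radius. The upper bounds come from (3) and (4). The new part is the matching lower bound.

- **The answer for condition (2).** For $\Lambda\ge4L$ and $R\ge4D/\Lambda$, the worst-case error is, up to absolute constants,
$$\frac{D^2}{\Lambda}\min\Big\{\sqrt d+\frac{dL}{\Lambda},\ 1+\frac{L^2R^2}{D^2}\Big\}.\tag{5}$$

- **A threshold for relaxing the structure.** The lower bound survives a violation of concavity of size $cL^2/\Lambda$. A violation of convexity and concavity of size $4L^2/\Lambda$ restores the error $2D^2/\Lambda$.

- **Hölder operators.** On the whole space, Gaussian averaging is optimal for every exponent $0<\nu<1$. In Hilbert space, uniform smoothing can be impossible.

## 2. Results

All norms are Euclidean. The letters $c$ and $C$, with or without indices, denote positive absolute constants. We write $a\asymp b$ if $cb\le a\le Cb$.

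### 2.1. Main assumptions

**Assumption 1.** The function $f:\mathbb R^d\times\mathbb R^d\to\mathbb R$ is continuously differentiable, convex in $x$ and concave in $y$.

A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\omega(t)/t$ is nonincreasing.

**Assumption 2.** For all $z\ne z'$,
$$\|F(z)-F(z')\|=\|\nabla f(z)-\nabla f(z')\|\le\omega(\|z-z'\|).\tag{6}$$

Condition (2) corresponds to $\omega(t)=\sqrt{L^2t^2+D^2}$, and the Hölder condition to $\omega(t)=Ht^\nu$. Differentiability is only a convenience, because convolution with a narrow kernel preserves convexity, concavity and (6). Every modulus satisfies
$$\omega(s)\min\{1,t/s\}\le\omega(t)\le\omega(s)\max\{1,t/s\},\qquad s,t>0.\tag{7}$$

The *smoothing error* is
$$\mathcal E(\Lambda,R)=\sup_f\ \inf_g\ \sup_{\|z\|\le R}|f(z)-g(z)|.$$
Here $f$ satisfies Assumptions 1 and 2, and $g$ is convex-concave and $\Lambda$-smooth. The lower bound will hold for a larger class of functions $g$.

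**Definition 1.** A differentiable function $g$ is *$(\Lambda,\rho)$-admissible* if $g(\cdot,y)$ is $\Lambda$-smooth for every $y$, and $g(x,\cdot)-\frac\rho2\|\cdot\|^2$ is concave for every $x$.

### 2.2. The unified theorem

**Theorem 1.** Let $\omega$ be a modulus, $d\ge1$ and $0<\sigma\le R<\infty$. Put
$$\lambda=\frac{\omega(\sigma)}\sigma,\qquad \mathcal B=\min\Big\{\sigma\sqrt d\;\omega(\sigma\sqrt d),\ \frac{\omega(R)^2}{\lambda}\Big\}.$$

**(a)** For every $f$ satisfying Assumptions 1 and 2, there is a convex-concave $2\lambda$-smooth function $g$ with $|f-g|\le4\mathcal B$ on the ball $\|z\|\le R$. It is given by (3), or by (4) after the linear part of $f$ at the origin is split off.

**(b)** There is a function $f$ satisfying Assumptions 1 and 2 such that
$$\max_{\|z\|\le R}|f(z)-g(z)|\ge c\,\mathcal B$$
for every $\big(c\lambda,\ c\,\omega(R)^2/(\lambda R^2)\big)$-admissible $g$. The constant $c$ is absolute.

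In particular, $\mathcal E(2\lambda,R)\le4\mathcal B$ and $\mathcal E(c\lambda,R)\ge c\mathcal B$. For convex functions, the corresponding error is at most $\sigma\omega(\sigma)$ in every dimension (Appendix A.2).

The proof of (b) uses a random walk that moves alternately in $x$ and in $y$. Along this walk, an admissible function gains very little on average. We construct a function that gains a constant amount per pair of steps. The difficulty is to keep its gradient regular for a walk of length up to order $d$. We first prove three lemmas.

Let $\mathcal T$ be the binary tree of words $a$ in the alphabet $\{+,-\}$ with length $|a|\le N$. A set of words is *rooted* if it contains all prefixes of its elements.

**Lemma 1.** There is $c_0\in(0,1)$ with the following property. For all $d$ and $N$ there are unit vectors $s_b\in\mathbb R^d$, $b\in\mathcal T$, such that
$$\frac12\sum_b\gamma_b^2\le\Big\|\sum_b\gamma_bs_b\Big\|^2\le2\sum_b\gamma_b^2\tag{8}$$
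whenever the support of $\gamma$ is contained in a rooted set with at most $c_0d$ elements.

**Proof.** Choose all entries of all $s_b$ independently and uniformly from $\{\pm1/\sqrt d\}$. We use [15, Lemma 5.1] with $\delta=1/4$. It states that, for a fixed set of $j<d$ vectors, the inequalities $\frac34\|\gamma\|\le\|\sum\gamma_bs_b\|\le\frac54\|\gamma\|$ hold for all $\gamma$, except with probability at most $2\cdot48^je^{-c_1d}$.

The number of rooted sets of size $j$ is at most the $j$th Catalan number, and hence at most $4^j$. If $c_0d<1$, there is nothing to prove. Otherwise the total failure probability is at most $4\cdot192^{c_0d}e^{-c_1d}$. This is less than $1$ when $c_0$ is small enough. ∎

Fix these vectors and let $N=2n$. For words $a$ and $b$, put $\xi_b(a)=\pm1$ if $a$ begins with the word $b\pm$, and $\xi_b(a)=0$ otherwise. Define
$$u_a=\sum_{|b|\text{ even}}\xi_b(a)s_b,\qquad v_a=\sum_{|b|\text{ odd}}\xi_b(a)s_b,\qquad p_a=(u_a,v_a).$$
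Thus the edge from $b$ to $b\pm$ adds $\pm s_b$ to the first block when $|b|$ is even, and to the second block when $|b|$ is odd.

Let $\mathcal S$ be the simplex of probability vectors on $\mathcal T$. Put $P\alpha=\sum_a\alpha_ap_a$ and $\mathcal C=P\mathcal S$. For a parameter $\kappa\ge1$, let
$$J(p,\alpha)=\frac\kappa2\|p-P\alpha\|^2+\sum_a\alpha_a|a|.$$
A minimizer $\alpha\in\mathcal S$ of $J(p,\cdot)$ will be called a *code* of $p$, and $e=p-P\alpha$ its *residual*.

**Lemma 2.** Suppose that $n\ge1$ and $8\kappa N\le c_0d$. Let $p=(u,v)$ and $p'=(u',v')$ be points of $\mathcal C$, with codes $\alpha,\alpha'$ and residuals $e,e'$. Then
$$\kappa\|e\|^2\le2N,\qquad \|p-p'\|\le3\|v-v'\|+4\|e-e'\|+4.\tag{9}$$

**Proof.** Some $\beta\in\mathcal S$ satisfies $P\beta=p$. Hence $J(p,\alpha)\le J(p,\beta)\le N$, which gives the first inequality. We prove the second in three steps.

*Step 1: codes use small subtrees.* The optimality conditions on the simplex give
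$$\kappa\langle e,p_a-p_{a'}\rangle\ge|a|-|a'|\qquad\text{for }a\in\operatorname{supp}\alpha,\ a'\in\mathcal T.\tag{10}$$
Add the paths from the root to the words of $\operatorname{supp}\alpha$ one at a time. When $a$ is added, the new edges form a path from some prefix $a'$ of $a$ to $a$. There are $|a|-|a'|\le N$ of them.

At any stage, let $m$ be the total number of edges, and let $h$ be the sum of the vectors $p_a-p_{a'}$ obtained so far. By (10), $\kappa\langle e,h\rangle\ge m$. The two blocks of $h$ are the even and odd parts of a sum $\sum\gamma_bs_b$ with $\gamma_b\in\{0,\pm1\}$. The support of $\gamma$ lies in the set of parent endpoints of the chosen edges. This set is rooted and has at most $m$ elements.

If $m\le c_0d$, then (8) gives $\|h\|^2\le2m$, and therefore
$$m^2\le\kappa^2\|e\|^2\|h\|^2\le4\kappa Nm.$$
So $m\le c_0d$ implies $m\le4\kappa N$. Each stage adds at most $N$ edges, and $4\kappa N+N\le c_0d$. By induction, $m\le4\kappa N$ at every stage.

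Consequently, the proper prefixes of the words in $\operatorname{supp}\alpha$ form a rooted set with at most $4\kappa N$ elements. The same holds for $\alpha'$.

*Step 2: even and odd levels cancel.* Put
$$Q(a,a')=\sum_b(-1)^{|b|}\xi_b(a)\xi_b(a').$$
Let $j$ be the length of the longest common prefix of $a$ and $a'$. Its proper prefixes contribute $\sum_{i<j}(-1)^i$. The common prefix itself contributes $-(-1)^j$ if both words continue past it, and $0$ otherwise. No other word contributes. Hence $-1\le Q(a,a')\le2$.

Extend $Q$ bilinearly, and now put $\gamma_b=\sum_a(\alpha_a-\alpha'_a)\xi_b(a)$. Then
$$\sum_{|b|\text{ even}}\gamma_b^2-\sum_{|b|\text{ odd}}\gamma_b^2=Q(\alpha,\alpha)+Q(\alpha',\alpha')-2Q(\alpha,\alpha')\le6.$$

*Step 3: return to dimension $d$.* By Step 1, this $\gamma$ is supported in a rooted set with at most $8\kappa N\le c_0d$ elements. Write $P\alpha-P\alpha'=(\bar u,\bar v)$. Applying (8) to each block and using Step 2, we get
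$$\|\bar u\|^2\le2\sum_{|b|\text{ even}}\gamma_b^2\le2\sum_{|b|\text{ odd}}\gamma_b^2+12\le4\|\bar v\|^2+12.$$
Also $\|\bar v\|\le\|v-v'\|+\|e-e'\|$. Therefore
$$\|p-p'\|\le\|e-e'\|+\sqrt5\big(\|v-v'\|+\|e-e'\|\big)+\sqrt{12},$$
which implies (9). ∎

The next lemma allows us to check Assumption 2 on a bounded set only.

**Lemma 3.** Let $f_0$ be convex-concave with Lipschitz gradient, and let $f_0(0)=0$ and $\nabla f_0(0)=0$. Suppose that (6) holds for $f_0$ on $\mathcal Q=\{\|x\|\le3R,\ \|y\|\le3R\}$. Then some function $\tilde f$ satisfies Assumption 1, satisfies Assumption 2 with modulus $C\omega$, and equals $f_0$ on the ball $\|z\|\le R$.

**Proof.** On $\mathcal Q$, inequality (7) gives $\|\nabla f_0\|\le5\omega(R)$ and $|f_0|\le25R\omega(R)$.

Choose a smooth radial function $\chi:\mathbb R^d\to[0,1]$ that equals $1$ for $\|x\|\le2R$ and $0$ for $\|x\|\ge3R$, with $\|\nabla\chi\|\le C/R$ and $\|\nabla^2\chi\|\le C/R^2$. Put
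$$\phi(x)=\int_0^{\|x\|}\min\{(t-R)_+,\,2R\}\,dt.$$
This function is convex and $1$-smooth, vanishes for $\|x\|\le R$, and has $\|\nabla\phi\|\le2R$. On the annulus $2R<\|x\|<3R$ it satisfies $\nabla^2\phi\succeq I/2$. Define
$$\tilde f(x,y)=\chi(x)\chi(y)f_0(x,y)+C_1\frac{\omega(R)}R\big(\phi(x)-\phi(y)\big).$$

For fixed $y$, the Hessian in $x$ of the first term is almost everywhere
$$\chi(y)\big[\chi\nabla_x^2f_0+\nabla\chi\,\nabla_xf_0^\top+\nabla_xf_0\,\nabla\chi^\top+f_0\nabla^2\chi\big].$$
It is at least $-C\omega(R)R^{-1}I$ on the annulus and is positive semidefinite elsewhere. For a large absolute constant $C_1$, the function $\tilde f$ is therefore convex in $x$. Concavity in $y$ follows in the same way.

For two points of $\mathcal Q$ at distance $t$, necessarily $t\le9R$. The product rule and (7) bound the change in the gradient of the first term by $\omega(t)+C\omega(R)t/R\le C'\omega(t)$. This gradient vanishes on the boundary of $\mathcal Q$ and outside it. If only one of the two points lies in $\mathcal Q$, we replace the other by the point where the segment meets the boundary. So the bound holds everywhere.

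Finally, the gradient of the second term changes by at most $C\omega(R)\min\{t/R,1\}\le C\omega(t)$. ∎

**Proof of Theorem 1(a).** First let $g$ be given by (3), and put $r=\sigma\sqrt d$. By (6) and (7),
$$|g(z)-f(z)|\le\mathbb E\big[\sigma\|\xi\|\,\omega(\sigma\|\xi\|)\big]\le\omega(r)\,\mathbb E\Big[\sigma\|\xi\|+\frac{\sigma^2\|\xi\|^2}r\Big]\le4r\omega(r).$$
For a unit vector $\theta$, let $\zeta=\langle\xi,\theta\rangle$ and $\xi'=\xi-2\zeta\theta$. Gaussian integration by parts and reflection symmetry give
$$\nabla^2g(z)\theta=\frac1{2\sigma}\mathbb E\big[\big(\nabla f(z+\sigma\xi)-\nabla f(z+\sigma\xi')\big)\zeta\big].$$
The norm of this vector is at most $\frac\lambda2\mathbb E[(1+2|\zeta|)|\zeta|]\le2\lambda$. Averaging preserves convexity and concavity.

For the second bound, subtract a linear function so that $\nabla f(0)=0$; it is added back at the end. Let $g$ be given by (4) with $\Lambda=2\lambda$. Taking $x'=x$ and using concavity gives $g\le f+\|\nabla_yf\|^2/(2\Lambda)$. Taking $y'=y$ and using convexity gives $g\ge f-\|\nabla_xf\|^2/(2\Lambda)$. On the ball we obtain $|f-g|\le\omega(R)^2/(4\lambda)$. ∎

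**Proof of Theorem 1(b).** Replace $f(z)$ by $f(\sigma z)/(\sigma\omega(\sigma))$, the modulus by $\omega(\sigma t)/\omega(\sigma)$, and $R$ by $R/\sigma$. This reduces the statement to the case $\sigma=\omega(1)=\lambda=1$ and $R\ge1$. Put
$$W=\omega(\sqrt d),\qquad\kappa=\frac{\sqrt d}W,\qquad M=\frac R{\omega(R)}.$$
By (7), $\kappa\ge1$ and $M\ge1$. Now $\mathcal B=\min\{\sqrt d\,W,\omega(R)^2\}$, and we must treat $(c,c/M^2)$-admissible functions $g$. Let
$$n=\lfloor c_2\mathcal B\rfloor,\qquad N=2n,\qquad c_2=\min\{c_0/16,\,1/52\}.$$

*The case $n=0$.* Here $\mathcal B<1/c_2$. Take $f(x,y)=\int_0^{|x_1|}\min\{t,1/2\}\,dt$. Its gradient has modulus $\min\{t,1\}\le\omega(t)$. Its second difference at the points $x_1=-1,0,1$ equals $3/4$, while that of $g$ is at most $c$. For $c\le1/4$, the error is at least $1/8\ge c_2\mathcal B/8$.

From now on $n\ge1$. The choice of $n$ gives $8\kappa N\le c_0d$ and $N/\kappa\le W^2$.

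*The function.* Writing $p=(u,v)$, define
$$f_0(x,y)=\max_{p\in\mathcal C,\ \alpha\in\mathcal S}\Big\{\langle x,u\rangle-\frac12\|u\|^2-\frac M2\Big\|v-\frac yM\Big\|^2-J(p,\alpha)\Big\}.\tag{11}$$
The expression in braces is affine in $x$ and jointly concave in $(y,p,\alpha)$. Hence $f_0$ is convex-concave. In any maximizer, $\alpha$ is a code of $p$.

Take maximizers at two points $z$ and $z'$, and let $\Delta$ denote the difference between corresponding quantities. Adding the two first-order optimality conditions gives
$$\|\Delta u\|^2+M\|\Delta v\|^2+\kappa\|\Delta e\|^2\le\langle\Delta z,\Delta p\rangle.\tag{12}$$
Thus the maximizing $p$ is unique, and $\|\Delta p\|\le\|\Delta z\|$. By Danskin's theorem,
$$\nabla f_0(x,y)=(u,\ v-y/M).$$
At the origin, the expression in (11) is nonpositive, and it vanishes at the root of the tree. Hence $f_0(0)=0$ and $\nabla f_0(0)=0$.

*The modulus.* Put $t=\|\Delta z\|$ and $\ell=\|\Delta p\|$. By (12),
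$$3\|\Delta v\|\le3\sqrt{t\ell/M}\le\frac\ell4+\frac{9t}M,\qquad4\|\Delta e\|\le4\sqrt{t\ell/\kappa}\le\frac\ell4+\frac{16t}\kappa.$$
The first inequality in (9) also gives $4\|\Delta e\|\le8\sqrt{2N/\kappa}\le16W$. Substituting these estimates into the second inequality in (9), we find
$$\ell\le\frac{18t}M+32\min\{t/\kappa,\,W\}+8.\tag{13}$$

We have $\|\Delta\nabla f_0\|\le\ell+t/M$. For $t\le1$, this is at most $2t\le2\omega(t)$. For $1\le t\le9R$, inequality (7) gives
$$1\le\omega(t),\qquad\frac tM\le9\omega(t),\qquad\min\{t/\kappa,\,W\}=\omega(\sqrt d)\min\{t/\sqrt d,\,1\}\le\omega(t).$$
Together with (13), these show that $\nabla f_0$ has modulus $211\omega$ on $\mathcal Q$. By Lemma 3, there are an absolute constant $C_2$ and a function $f$ satisfying Assumptions 1 and 2 such that $f=f_0/C_2$ on the ball $\|z\|\le R$.

*The random walk.* Let $A$ be a uniformly random word of length $N$, and let $A_j$ be its prefix of length $j$. Put
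$$z_j=(5u_{A_j},\,Mv_{A_j}).$$
Since $N\le c_0d$, inequality (8) gives $\|u_a\|^2\le2n$ and $\|v_a\|^2\le2n$ for every word $a$. Using $n\le\omega(R)^2/52$ and $\omega(R)\le R$, we obtain
$$\|z_j\|^2\le50n+2nM^2\le R^2.$$

For even $j$, the next step is $\pm(5s_{A_j},0)$ with a fair sign. By smoothness in $x$, it increases the expectation of $g$ by at most $25c/2$. For odd $j$, the next step is $\pm(0,Ms_{A_j})$. By the concavity condition, it increases the expectation by at most $c/2$. Hence
$$\mathbb Eg(z_N)-g(0)\le13cn.\tag{14}$$

On the other hand, take $p=p_A$ and the point mass at $A$ in (11). This gives $f_0(z_N)\ge\frac92\|u_A\|^2-2n$. The vector $u_A$ is a sum of $n$ martingale increments of unit length, so $\mathbb E\|u_A\|^2=n$. Therefore
$$\mathbb Ef(z_N)-f(0)\ge\frac{5n}{2C_2}.\tag{15}$$

For $c\le1/(9C_2)$, subtracting (14) from (15) yields
$$\max_{\|z\|\le R}|f(z)-g(z)|\ge\frac n{2C_2}\ge\frac{c_2}{4C_2}\mathcal B.$$
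Decreasing $c$ once more completes the proof. ∎

### 2.3. Analysis for different classes

We now describe what Theorem 1 gives for particular classes. Precise statements and proofs are in the Appendix.

- **Bounded-Lipschitz operators** (A.1). The error has order (5). For any $D>0$ and sufficiently large $d$, it has order $(D^2+L^2R^2)/\Lambda$. This is the error one would get knowing only that the operator is bounded by $D+LR$ on the ball.

- **Nearly convex-concave approximations** (A.2). The dimension-free error returns once convexity and concavity may fail by $4L^2/\Lambda$.

- **Hölder operators** (A.3). On the whole space, the error is dimension-free for $\nu=0$ and grows as $d^{(1+\nu)/2}$ for every $0<\nu<1$.

- **Hilbert space** (A.4). A single convex-concave function can be at infinite uniform distance from all smooth convex-concave functions.

## 3. Conclusion

In minimization, condition (2) reduces to smoothness at no extra cost. For saddle-point problems it does not, and the better of the two classical smoothings is optimal in the worst case. Direct analyses such as [1, 2] therefore give guarantees that cannot be recovered by applying the smooth iteration bound to a uniform convex-concave approximation.

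Our results concern approximation of the function and are not oracle lower bounds. They are sharp when the two players have equal dimensions. For dimensions $d_x\ne d_y$, the lower bound holds with $\min\{d_x,d_y\}$ and the upper bound with $\max\{d_x,d_y\}$. We have not closed this gap.

## Appendix A. Analysis for different classes

### A.1. Bounded-Lipschitz operators

**Corollary 1.** Let $\omega(t)=\sqrt{L^2t^2+D^2}$ with $D>0$. Suppose that $\Lambda>0$, $\Lambda\ge4L$ and $R\ge4D/\Lambda$. Then $\mathcal E(\Lambda,R)$ has order (5). The lower bound remains valid for all $(\Lambda,c'L^2/\Lambda)$-admissible functions, where $c'$ is an absolute constant.

**Proof.** For the upper bound take $\sigma=4D/\Lambda$, so that $2\lambda\le\Lambda$. For the lower bound take $\sigma=cD/\Lambda$, where $c\le1$ is the constant of Theorem 1(b), so that $c\lambda\ge\Lambda$.

In both cases $\sigma\le R$, $\sigma\asymp D/\Lambda$ and $\lambda\asymp\Lambda$. Hence
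$$\mathcal B\asymp\min\Big\{\frac{D\sqrt d}\Lambda\Big(D+\frac{LD\sqrt d}\Lambda\Big),\ \frac{D^2+L^2R^2}\Lambda\Big\},$$
which is (5). Finally, $\omega(R)\ge LR$ gives $c\,\omega(R)^2/(\lambda R^2)\ge c'L^2/\Lambda$. ∎

**Remark.** Let $d\ge(1+L^2R^2/D^2)^2$ and $\varepsilon\le c(LR^2+DR)$ with $c$ small. By Corollary 1, a uniform $\varepsilon$-approximation requires $\Lambda=\Omega((D^2+L^2R^2)/\varepsilon)$ in the worst case. The smooth iteration bound $\Lambda R^2/\varepsilon$ then has order at least
$$\frac{L^2R^4}{\varepsilon^2}+\frac{D^2R^2}{\varepsilon^2}.$$
Its first term is the square of the term $LR^2/\varepsilon$ obtained directly in [1, 2].

### A.2. Nearly convex-concave approximations

The following construction is a version of the regularization in [8], with different weights on the two players.

**Theorem 2.** Let $f$ satisfy Assumption 1 and condition (2). Let $\Lambda>0$ and $\Lambda\ge2L$, and put $\rho=4L^2/\Lambda$. There is a $\Lambda$-smooth function $g$ such that:

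- $g+\frac\rho2\|x\|^2$ is convex in $x$;
- $g-\frac\rho2\|y\|^2$ is concave in $y$;
- $|f-g|\le2D^2/\Lambda$ on the whole space.

If there is no variable $y$, then $g$ can be taken convex.

**Proof.** Put $\delta=2D^2/\Lambda$ and, for $h=(h_x,h_y)$,
$$q_+(h)=\frac\Lambda2\|h_x\|^2+\frac\rho2\|h_y\|^2,\qquad q_-(h)=\frac\rho2\|h_x\|^2+\frac\Lambda2\|h_y\|^2.$$
Move from $z$ to $z+h$ first in $y$, using concavity, and then in $x$, using (2). With Young's inequality and $L\le\Lambda/2$, this gives
$$f(z+h)-f(z)-\langle\nabla f(z),h\rangle\le\|h_x\|\Big(\frac L2\|h_x\|+L\|h_y\|+D\Big)\le q_+(h)+\delta.$$
By symmetry, the left side is at least $-q_-(h)-\delta$.

Let $\eta$ range over finitely supported random vectors with mean zero, and define
$$g_1(z)=\sup_\eta\mathbb E\big[f(z+\eta)-q_+(\eta)\big],\qquad g(z)=\inf_\eta\mathbb E\big[g_1(z+\eta)+q_-(\eta)\big].$$
The two bounds above imply $f\le g_1\le f+\delta$ and $f-\delta\le g\le g_1$.

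Since $\mathbb Eq_\pm(z+\eta)=q_\pm(z)+\mathbb Eq_\pm(\eta)$, the function $g_1-q_+$ is the concave envelope of $f-q_+$. Likewise, $g+q_-$ is the convex envelope of $g_1+q_-$. The function $g-q_+$ is concave, because it is an infimum of concave functions.

Thus $g+q_-$ is convex and $g-q_+$ is concave. This gives the first two assertions. As $\rho\le\Lambda$, it also shows that $g+\frac\Lambda2\|z\|^2$ is convex and $g-\frac\Lambda2\|z\|^2$ is concave. Such a function is $\Lambda$-smooth [8].

If there is no variable $y$, take $g_1$ in place of $g$. It is convex as a supremum of convex functions, and $g_1-\frac\Lambda2\|x\|^2$ is concave. ∎

Corollary 1 and Theorem 2 together show that the threshold $L^2/\Lambda$ has the correct order.

For a general modulus, (7) implies (2) with $L=\omega(\sigma)/\sigma$ and $D=\omega(\sigma)$. The last assertion of Theorem 2, with $\Lambda=2\omega(\sigma)/\sigma$, then gives the error $\sigma\omega(\sigma)$ for convex functions.

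### A.3. Hölder operators

**Corollary 2.** Let $\omega(t)=Ht^\nu$ with $0\le\nu<1$, and put $\varepsilon_*=H^{2/(1-\nu)}\Lambda^{-(1+\nu)/(1-\nu)}$. Up to constants depending only on $\nu$,
$$\mathcal E(\Lambda,\infty)\asymp\begin{cases}\varepsilon_*,&\nu=0,\\ d^{(1+\nu)/2}\,\varepsilon_*,&0<\nu<1.\end{cases}$$
For convex functions, the error is $O(\varepsilon_*)$ for every $0\le\nu<1$.

**Proof.** For the upper bound take $\sigma=(2H/\Lambda)^{1/(1-\nu)}$. The estimate for (3) in the proof of Theorem 1(a) holds on the whole space. When $\nu=0$, so does the estimate for (4).

For the lower bound take $\sigma=(cH/\Lambda)^{1/(1-\nu)}$ in Theorem 1(b). Then
$$\mathcal B=H\sigma^{1+\nu}\min\{d^{(1+\nu)/2},\,(R/\sigma)^{2\nu}\}.$$
Let $R\to\infty$. The assertion about convex functions follows from A.2. ∎

### A.4. Hilbert space

**Corollary 3.** Let $\omega$ be an unbounded modulus with $\omega(t)/t\to\infty$ as $t\to0$. There is a continuously differentiable convex-concave function $f$ on $\ell_2\times\ell_2$ satisfying (6) such that $\sup|f-g|=\infty$ for every convex-concave $g$ with Lipschitz gradient.

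This applies to (2) with any $L,D>0$, and to every Hölder exponent $0<\nu<1$.

**Proof.** For each $j\ge1$, apply Theorem 1(b) to the modulus $2^{-j}\omega$. First choose $\sigma$ so small that $c\lambda\ge j$. Then choose $d$ and $R$ so large that $c\mathcal B\ge j$. We obtain a finite-dimensional function $f_j$ at uniform distance at least $j$ from every convex-concave $j$-smooth function. After subtracting an affine function, we may assume that $f_j(0)=0$ and $\nabla f_j(0)=0$.

On the orthogonal sum of these spaces, put $f(z)=\sum_jf_j(z^{(j)})$. Since $\|\nabla f_j(z^{(j)})\|\le2^{-j}\omega(\|z\|)$, the series and its gradient converge uniformly on bounded sets. Moreover,
$$\|\nabla f(z)-\nabla f(z')\|^2\le\sum_j4^{-j}\omega(\|z-z'\|)^2\le\omega(\|z-z'\|)^2.$$
If $g$ is convex-concave and $\Lambda$-smooth, its restriction to the $j$th block shows that $\sup|f-g|\ge j$ for every $j\ge\Lambda$. ∎
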